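\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{From Moment Generating Functions to True Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentration of the missing mass, and of many other dependent sums, is proved by comparing moment generating functions with those of an independent sum. We show that the hypothesis behind this comparison controls the \emph{tail probabilities themselves}. If an independent sum reaches $t$ with probability at most $\delta$, then every negatively upper orthant dependent sum with the same marginals reaches the same $t$ with probability at most $\delta\log^{O(1)}(1/\delta)$. The marginals are arbitrary, and a power of the logarithm is necessary. The same bound holds under $O(\log(1/\delta))$-wise independence, and this order is optimal. Both results follow from one structural fact: Chernoff's method, combined with a union bound over a few large summands, is nearly tight for every sum of independent random variables.
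\end{abstract}

\section{Introduction}

\subsection{Tail Domination Problem}

The missing mass of a sample $S_n=(Y_1,\ldots,Y_n)$ from a distribution $(p_i)$ on $m$ symbols is $M=\sum_i p_i\I(i\notin S_n)$. Its summands are dependent. The concentration bounds of McAllester and Ortiz~\cite{mo}, Ben-Hamou, Boucheron and Ohannessian~\cite{bbo} and Skorski~\cite{skorski} all begin by replacing $M$ with a sum $M'$ of independent terms that have the same marginals.

This step rests on a simple property. A random vector $U$ is \emph{negatively upper orthant dependent} if
\begin{align}\label{eq:nuod}
\Pr[U_1\ge y_1,\ldots,U_m\ge y_m]\le\prod_i\Pr[U_i\ge y_i]\quad\text{for all }y\in\mathbb{R}^m.
\end{align}
Negatively associated vectors have this property~\cite{jp,dr}, and so do the outputs of dependent rounding algorithms~\cite{cvz}. If $X_i\overset{d}{=}U_i$ are independent, then \eqref{eq:nuod} gives $\E\e^{\theta\sum_i U_i}\le\E\e^{\theta\sum_i X_i}$ for $\theta\ge0$. Hence $\sum_iU_i$ inherits the Chernoff bound of $\sum_iX_i$~\cite{ps}.

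As stressed in~\cite{skorski}, the remaining difficulty is that the summands are heterogeneous, and that work develops better estimates of the moment generating function (MGF) for this reason. But even the exact MGF may say little about a tail. Two independent $\mathrm{Bern}(q)$ variables, $q\le1/2$, have sum at least $1+q$ with probability $\delta=q^2$. Every convex majorant of the indicator of $[1+q,\infty)$ has mean at least $q=\sqrt\delta$ on this sum. For heavy-tailed summands the MGF is infinite. We therefore ask:
\begin{center}
\emph{Does a sum satisfying \eqref{eq:nuod} inherit the true tail of its independent version?}
\end{center}

The closest results we know of are the following. Under negative association, Shao~\cite{shao} extended the MGF comparison to all convex functions. Convex comparison gives a constant times the log-concave hull of the independent tail~\cite{bentkus}, and the example above shows that this can be far from the tail itself. For arbitrary i.i.d.\ summands, Hahn and Klass~\cite{hk} combined one truncation with Chernoff's bound. They obtained an upper bound on a tail of size $\delta$ that is always $O(\sqrt\delta)$, and showed that the square root can occur. General estimates and comparisons for independent sums, such as~\cite{hms,msp}, change the threshold by a constant factor. For Gaussian tails this also changes $\delta$ by a power.

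\subsection{Our Contribution}

We answer the question positively, with no change of threshold and no assumption on the marginals. Throughout, $0<\delta\le1/3$ and
\[
\ell=\log(1/\delta).
\]
The letter $C$, and the constants implicit in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are absolute.

\subsubsection{Technical Result: Chernoff's Method is Always Nearly Tight}

Each term in the following theorem imposes lower bounds on a few coordinates and applies Chernoff's method to the truncated sum.

\begin{theorem}[Product majorants]\label{thm:cover}
Let $X_1,\ldots,X_m$ be independent with finite supports, and let $\Pr[\sum_iX_i\ge t]\le\delta$. Then there are $\lambda>0$, levels $b_1,\ldots,b_m$, and a finite sum
\begin{align}\label{eq:W}
W(x)=\sum_r\alpha_r\exp\Big(\theta_r\sum_{i=1}^m\min(x_i,b_i)\Big)\prod_{i\in I_r}\I(x_i\ge y_{r,i})
\end{align}
with $\alpha_r\ge0$, $0\le\theta_r\le\lambda$ and $|I_r|\le\lceil50\ell\rceil$, such that
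\begin{align}
W(x)\ge\I\Big(\sum_ix_i\ge t\Big)\ \text{ on the support of }X,\qquad \E W(X)\le\delta\,\ell^{C}.
\end{align}
Moreover, the variables $z_i=2\exp(-\lambda(b_i-X_i)_+)$ satisfy $\E z_i=1$ and $\sum_i\Var[z_i]\le6\ell$.
\end{theorem}

The loss depends neither on $m$ nor on the supports. The finiteness assumption will therefore disappear in the applications.

\subsubsection{Application: Tail Domination under Negative Dependence}

Every term of \eqref{eq:W} is a product of nonnegative nondecreasing functions of single coordinates. This yields our main result.

\begin{theorem}[Tail domination]\label{thm:nuod}
Let $X_1,\ldots,X_m$ be arbitrary independent real random variables, and let $U$ be a random vector such that, for some $\kappa\ge1$,
\begin{align}\label{eq:dom}
\Pr[U_1\ge y_1,\ldots,U_m\ge y_m]\le\kappa\prod_i\Pr[X_i\ge y_i]\quad\text{for all }y\in\mathbb{R}^m.
\end{align}
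Then for every $t$,
\begin{align}
\Pr\Big[\sum_iX_i\ge t\Big]\le\delta\quad\Longrightarrow\quad\Pr\Big[\sum_iU_i\ge t\Big]\le\kappa\,\delta\log^C(1/\delta).
\end{align}
In particular, this holds with $\kappa=1$ when $U$ satisfies \eqref{eq:nuod} and $X_i\overset{d}{=}U_i$.
\end{theorem}

Thus any upper tail bound for the independent sum carries over, however it was proved. Upper bounds on the rate of decay carry over with their exact constants, whether the decay is exponential, stretched exponential or polynomial.

The logarithmic factor cannot be replaced by a constant.

\begin{proposition}[A power of the logarithm is necessary]\label{prop:lower}
There are vectors $U$ of fair bits satisfying \eqref{eq:nuod}, and thresholds $t$, for which the independent tail $\delta$ is arbitrarily small and $\Pr[\sum_iU_i\ge t]=\Omega\big(\delta\sqrt{\log(1/\delta)}\big)$.
\end{proposition}

\begin{remark}[The exponent]
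Our proof gives the factor $O(\ell^{51})$, which we have not tried to optimize. We do not determine the best exponent. The lower bound $\sqrt\ell$ is the familiar factor by which Chernoff's bound misses a Gaussian tail~\cite{talagrand}.
\end{remark}

\subsubsection{Application: Confidence Intervals for Missing Mass}

\begin{corollary}[Missing mass]\label{cor:mass}
Let $Y_1,\ldots,Y_n$ be independent draws from $\{1,\ldots,m\}$, not necessarily identically distributed. Let $M=\sum_ia_i\I(i\notin S_n)$ with weights $a_i\ge0$, and let $M'$ be the sum of independent copies of its terms. For every interval $J$,
\begin{align}
\Pr[M'\notin J]\le\delta\quad\Longrightarrow\quad\Pr[M\notin J]\le2\delta\log^C(1/\delta).
\end{align}
\end{corollary}

So the reduction from $M$ to $M'$ is valid for every confidence interval, including the one given by the exact quantiles of $M'$.

\begin{remark}[Comparison with poissonization]
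For i.i.d.\ draws, the classical Poisson comparison for monotone events loses only a factor of $2$~\cite{mu}. It compares $M$ with a different sum, in which symbol $i$ is missing with probability $\e^{-np_i}$. Corollary~\ref{cor:mass} keeps the exact probabilities $(1-p_i)^n$, which can be exponentially smaller.
\end{remark}

\subsubsection{Application: Limited Independence}

For bounded summands, $O(\ell)$-wise independence suffices for Chernoff-type bounds at level $\delta$~\cite{sss}; see~\cite{ssv} for recent work on such product-moment arguments. Approximating an actual tail is much more expensive: for weighted sums of fair bits, additive error $\delta$ takes about $\delta^{-2}$-wise independence~\cite{dgjsv}. We show that $O(\ell)$-wise independence already gives the actual tail as an upper bound, up to the same logarithmic loss, for all marginals.

\begin{theorem}[Tails under limited independence]\label{thm:kwise}
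Let $X_1,\ldots,X_m$ be arbitrary independent real random variables with $\Pr[\sum_iX_i\ge t]\le\delta$. If $U_i\overset{d}{=}X_i$ are $k$-wise independent and $k\ge C\log(1/\delta)$, then
\begin{align}
\Pr\Big[\sum_iU_i\ge t\Big]\le\delta\log^C(1/\delta).
\end{align}
\end{theorem}

\begin{remark}[The order of $k$ is optimal]
By the Gilbert--Varshamov bound, for large $m$ there is a binary linear code of length $m$, dimension at most $0.82m$ and dual distance above $m/4$. The complement of a uniform codeword consists of $\lfloor m/4\rfloor$-wise independent fair bits. All of them equal $1$ with probability at least $\delta^{0.82}$, where $\delta=2^{-m}$ is the probability for independent bits.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

We use the following standard inequalities (see e.g.~\cite{blm}). By \emph{Harris' inequality}, two nondecreasing functions of independent real variables are nonnegatively correlated. By the \emph{Efron--Stein inequality}, a function $F$ of independent blocks satisfies $\Var[F]\le\sum_c\E\,\Var_c[F]$, where $\Var_c$ is the variance in block $c$ with the other blocks fixed. By the \emph{Paley--Zygmund inequality}, if $\rho\ge0$ and $\E\rho=1$, then $\Pr[\rho\ge1/2]\ge1/(4\E\rho^2)$. We write $\E[F;A]$ for $\E[F\,\I(A)]$.

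A nonnegative nondecreasing function is a mixture of indicators of upper intervals. Hence, by monotone limits, \eqref{eq:dom} is equivalent to
\begin{align}\label{eq:prod}
\E\prod_if_i(U_i)\le\kappa\prod_i\E f_i(X_i)\quad\text{for all nondecreasing }f_i\ge0.
\end{align}

We make two reductions. First, since $\ell\ge\log3>1$, we can make $\delta\ell^C\ge1$ on any bounded range of $\ell$ by enlarging $C$. The theorems are then trivial in that range (in Theorem~\ref{thm:cover}, take $W=1$, a small $\lambda$, and $b_i$ as in Step 1 below). So \emph{we assume that $\ell$ exceeds a large absolute constant}.

Second, it suffices to prove Theorems~\ref{thm:nuod} and~\ref{thm:kwise} for finite supports. Apply to every $X_i$ and $U_i$ the nondecreasing map $x\mapsto\min(N,\max(-N,2^{-N}\lceil2^Nx\rceil))$. This preserves \eqref{eq:prod}, equality of marginals and $k$-wise independence. As $N\to\infty$, the indicator that the rounded sum is at least $t$ converges pointwise to the indicator that the original sum is at least $t$. So we can apply the finite case with $2\delta$ in place of $\delta$, pass to the limit, and enlarge $C$.

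\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:cover}}

Chernoff's bound is nearly tight when the exponentially tilted sum has noticeable probability just above $t$. This can fail if some tilted summand has a deep gap in its distribution. We first gather the large values of the summands into $\ell^{O(1)}$ variables, and cut their ranges so that no piece contains a deep gap. The cuts depend on the tilt, while the right tilt depends on the pieces. We resolve this circularity by a continuity argument. Finally, we show that the resulting Chernoff bounds count each outcome only $\ell^{O(1)}$ times.

Write $S(x)=\sum_ix_i$. All points $x$ below lie in the support of $X$. Lowering $t$ slightly, we may assume that $S(x)\neq t$ for all $x$. Put
\[
R=\lceil50\ell\rceil,\qquad L=\lceil\ell^5\rceil,\qquad\epsilon=L^{-4}.
\]
A nonnegative function \emph{covers} $x$ if it is at least $1$ at $x$. Its \emph{cost} is its expectation.

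\subsubsection*{Step 1: Truncation}

For $\lambda>0$ let $b_i$ be the unique solution of $\E\exp(-\lambda(b_i-X_i)_+)=1/2$. Define $z_i$ as in the theorem and let $w_i=\Var[z_i]$. Then $0<z_i\le2$, $\E z_i=1$, and $z_i=2$ when $X_i>b_i$. Therefore
\begin{align}\label{eq:pw}
\Pr[X_i>b_i]\le w_i\le1.
\end{align}
The numbers $b_i$ and $w_i$ are continuous in $\lambda$, and $w_i\to0$ as $\lambda\to0$ because $\max z_i/\min z_i\to1$. We fix $\lambda$ as follows.
\begin{itemize}
\item[(A)] If possible, take $\lambda$ with $\sum_iw_i=6\ell$.
\item[(B)] Otherwise $\sum_iw_i<6\ell$ for all $\lambda$. Take $\lambda$ so large that $\Pr[X=x]\,\e^{\lambda(S(x)-t)}>3\e^2$ for every $x$ with $S(x)>t$.
\end{itemize}
Call coordinate $i$ \emph{large} at $x$ if $x_i>b_i$. Points with at least $R$ large coordinates are covered by
\[
W_0=\sum_{|I|=R}\prod_{i\in I}\I(x_i>b_i).
\]
On the support this has the form \eqref{eq:W}. By \eqref{eq:pw} its cost is at most $(6\ell)^R/R!\le(6\e/50)^R\le\delta$. It remains to cover the set $\mathcal{E}$ of points with $S(x)>t$ and fewer than $R$ large coordinates.

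\subsubsection*{Step 2: Grouping}

As in color coding~\cite{ayz}, assign each coordinate independently to one of $L$ classes, uniformly at random. Call the assignment \emph{good} if $\sum w_iw_j\le\ell^{-2}$, the sum being over ordered pairs $i\ne j$ in a common class. By Markov's inequality this fails with probability at most $36/\ell$. Say that the assignment \emph{separates} $x$ if no class has two large coordinates. For $x\in\mathcal{E}$ this fails with probability at most $R^2/L$. So, for each $x\in\mathcal{E}$, at least half of all assignments are good and separate $x$.

It is thus enough to find, for each good assignment, a function of the form \eqref{eq:W} that covers the separated points of $\mathcal{E}$ at cost $O(\delta\ell^{51})$. We then take $W$ to be $W_0$ plus $2L^{-m}$ times the sum of these functions.

Fix a good assignment. For a class $c$ let $w(c)=\sum_{i\in c}w_i$, and let $w'(c)$ be the same sum without its largest term. Then $w'(c)^2\le\sum_{i\in c}w_i(w(c)-w_i)\le\ell^{-2}$, so
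\begin{align}\label{eq:wc}
w'(c)\le1/\ell,\qquad w(c)\le2.
\end{align}
Define
\[
B_c=\sum_{i\in c}\min(X_i,b_i),\qquad B=\sum_cB_c,\qquad Z_c=\max_{i\in c}(X_i-b_i)_+,
\]
with $Z_c=0$ for an empty class. Then $B+\sum_cZ_c\le S$, with equality at separated points.

For $0\le\theta\le\lambda$ put $\rho_c=\e^{\theta B_c}/\E\e^{\theta B_c}$. This is the product over $i\in c$ of the factors $z_i^s/\E z_i^s$, where $s=\theta/\lambda$. Each factor is at most $2$, since $z_i^s\le2^s$ and $\E z_i^s\ge2^{s-1}\E z_i$. Each factor has second moment at most $1+w_i$. Indeed, this moment is $\exp(\Lambda(2s)-2\Lambda(s))$ for the convex function $\Lambda(s)=\log\E z_i^s$, so it is nondecreasing in $s$, and it equals $1+w_i$ at $s=1$. We deduce that
\begin{align}\label{eq:rho}
\E[\rho_c^2\mid Z_c]\le4\e^2,\qquad\text{and hence}\qquad\E[\rho_c\mid Z_c]\le2\e.
\end{align}
To see this, condition also on the first index attaining the maximum when $Z_c>0$. At most one coordinate is then fixed, and its squared factor is at most $4$. The others remain independent and are conditioned on lower half-lines, which does not increase their second moments. Now use $\prod_{i\in c}(1+w_i)\le\e^2$.

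The next claim lets us treat the $Z_c$ as if they were single coordinates.

\begin{claim}\label{cl:convert}
Let $T=\e^{\theta B}\prod_cF_c(Z_c)$, where $0\le\theta\le\lambda$ and each $F_c\ge0$ is nondecreasing. There is a function of the form \eqref{eq:W} that is at least $T$ on $\mathcal{E}$ and has cost $O(\E T)$.
\end{claim}

\begin{proof}[Proof of Claim]
Write $F_c(Z_c)$ as $F_c(0)$ plus a finite nonnegative combination of indicators $\I(Z_c\ge y)$ with $y>0$, and expand the product. Drop the terms with more than $R$ indicators, which vanish on $\mathcal{E}$. In the others, replace $\I(Z_c\ge y)$ by the larger $\sum_{i\in c}\I(X_i\ge b_i+y)$. The result has the form \eqref{eq:W}.

Under the product measure with density $\prod_c\rho_c$, the events $\{X_i\ge b_i+y\}$ are independent with probabilities $q_i\le2w_i$. By Bonferroni's inequality and \eqref{eq:wc}, their union over $i\in c$ has probability at least
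\[
\sum_{i\in c}q_i-\sum_{i<j\in c}q_iq_j\ge(1-2/\ell)\sum_{i\in c}q_i.
\]
So the cost of each term grows by a factor of at most $(1-2/\ell)^{-R}=O(1)$.
\end{proof}

\subsubsection*{Step 3: Cutting the ranges}

In this step we fix a class and omit the subscript $c$. Put $g_{-1}=-\infty$. For $j=0,1,\ldots$ let $\tau_j=\Pr[Z>g_{j-1}]$, and let $g_j$ be the least value of $Z$ with $\Pr[Z>g_j]\le\tau_j/2$. Then
\begin{align}\label{eq:grid}
\tau_{j+1}\le\tau_j/2\le\Pr[Z\ge g_j].
\end{align}
Stop at the first $j=j^*$ with $\tau_{j^*+1}\le\delta/L$. There are at most $\lceil\log_2(L/\delta)\rceil\le2\ell$ grid points.

The functions $\I(Z>g_{j^*})$, one for each class, are of the kind treated in Claim~\ref{cl:convert} and have total cost at most $\delta$. Let $\mathcal{E}'$ be the set of separated points of $\mathcal{E}$ that they do not cover. From now on replace $Z$ by $\min(Z,g_{j^*})$, so that $\tau_{j^*+1}=0$. The bounds \eqref{eq:rho} and \eqref{eq:grid} remain true, and
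\begin{align}\label{eq:sum}
B+\sum_cZ_c\le S,\quad\text{with equality on }\mathcal{E}'.
\end{align}

The \emph{rank} $K$ of $Z$ is the index with $Z\in(g_{K-1},g_K]$. For ranks $a\le j$ define
\[
G_\theta(a,j)=\E\big[\e^{-\theta(g_j-Z)_+};\,K\ge a\big].
\]
A partition of the ranks into intervals is \emph{valid at $\theta$} if each of its intervals $[a,j]$ satisfies
\begin{align}\label{eq:valid}
\tau_{j+1}\le\epsilon\,G_\theta(a,j),\qquad\qquad\tau_{i+1}\ge\epsilon\,G_\theta(a,i)\quad\text{for }a\le i<j.
\end{align}
The \emph{greedy} partition is valid: start at $a=0$, end the interval at the first $j$ satisfying the left inequality, and restart at $j+1$. The left inequality always holds for $j=j^*$.

A \emph{window} in an interval $[a_0,j_0]$ of a partition is a pair of real numbers $(a,u)$ with $a_0\le a\le j_0$ and $g_{\lceil a\rceil}\le u\le g_{j_0}$. It is \emph{full} if $(a,u)=(a_0,g_{j_0})$. It \emph{contains} the ranks $j$ with $j\ge a$ and $g_j\le u$. Its weight function is
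\[
h=\min\big(1,(K-a+1)_+\big).
\]
This is nondecreasing in $Z$, continuous in $a$, and equal to $\I(K\ge a)$ for integer $a$.

\begin{claim}\label{cl:nogap}
For a window in an interval of a partition valid at $\theta$, and for every $y\le u$,
\[
\E\big[h\,\e^{-\theta(y-Z)_+}\big]\le\frac2\epsilon\,\E[h;\,Z\ge y].
\]
\end{claim}

\begin{proof}[Proof of Claim]
Let $y\in(g_{j-1},g_j]$. Then $j\le j_0$, and $\Pr[Z\ge y]\ge\tau_j/2$ by \eqref{eq:grid}.

If $j<a$, then $h$ vanishes on $\{K<j\}$. Since $h$ is nondecreasing, $\E[h;Z\ge y]\ge\E h/2$, which suffices.

If $j\ge a$, then $\E[h;Z\ge y]=\Pr[Z\ge y]\ge\tau_j/2$. When $j=a_0$, the left side of the claim is at most $\tau_j$. When $j>a_0$, it is at most $G_\theta(a_0,j-1)$, which is at most $\tau_j/\epsilon$ by \eqref{eq:valid}.
\end{proof}

\subsubsection*{Step 4: Choosing the tilt}

Each $G_\theta(a,j)$ is continuous and nonincreasing in $\theta$. So each of the $O(L\ell^2)$ comparisons that determine the greedy partitions changes its outcome at most once. The points of change split $[0,\lambda]$ into $O(L\ell^2)$ \emph{phases}, in whose interiors all greedy partitions are constant. By continuity, these partitions are valid on the whole closed phase.

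A \emph{system} is a choice of one partition for each class, of one of two kinds. Either all partitions come from a single phase, or those of an initial segment of the classes come from one phase and the rest come from the preceding phase. There are $O(L^2\ell^2)$ systems.

A \emph{test} consists of a number $\theta\in[0,\lambda]$, a system whose partitions are all valid at $\theta$, one \emph{exceptional} class, and, for each class $c$, a window $(a_c,u_c)$ in an interval of its partition. All windows must be full, except possibly that of the exceptional class. To a test we attach
\begin{align}
\zeta=\theta\Big(B+\sum_c\min(Z_c,u_c)-t\Big),\qquad H=\prod_ch_c,\qquad T=H\e^\zeta.
\end{align}
The function $T$ is of the kind treated in Claim~\ref{cl:convert}. The \emph{box} of the test is the set of rank vectors contained in its windows. By \eqref{eq:sum}, if $x\in\mathcal{E}'$ has its rank vector in the box, then $T(x)=\e^{\theta(S(x)-t)}$, so $T$ covers $x$.

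Let $\nu$ be the probability measure with density $T/\E T$. The classes are independent under $\nu$. Put
\[
\phi(v)=(1-\e^{-v})_+,\qquad\Phi=\E_\nu\phi(\zeta).
\]
Call a test \emph{balanced} if $\Phi=1/2$. Call it \emph{terminal} if $\theta=\lambda$, its system is that of the last phase, all its windows are full, and $\Phi<1/2$.

\begin{claim}\label{cl:path}
The rank vector of each $x\in\mathcal{E}'$ lies in the box of a balanced or terminal test.
\end{claim}

\begin{proof}[Proof of Claim]
Let $k_c$ be the rank of $Z_c(x)$. We move along a path of tests whose boxes contain $(k_c)$. During a phase, increase $\theta$ and use the full windows of the intervals containing the $k_c$. At the boundary of two phases, hold $\theta$ fixed and treat the classes in order. For class $c$, shrink its window continuously to $(k_c,g_{k_c})$, switch to its new partition, and expand the window continuously to the full window of the new interval containing $k_c$. Both the old and the new partitions are valid at this $\theta$, so every stage is a test.

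Along the path $\Phi$ is continuous, and $\Phi=0$ at $\theta=0$. Either $\Phi$ reaches $1/2$, or the path ends in a terminal test.
\end{proof}

\subsubsection*{Step 5: Cost of balanced tests}

Fix a test with $\theta>0$ and one class, and again omit the subscript $c$. Put
\[
\tilde Z=\theta\min(Z,u),\qquad V=\log\rho+\tilde Z,\qquad f(y)=\E_\nu[\e^{y-V};\,V\ge y].
\]
Note that $\zeta$ is a constant plus the sum of the variables $V$ over all classes.

\begin{claim}\label{cl:class}
For every real $y$ we have $\Var_\nu[\phi(V-y)]\le O(f(y)/\epsilon+\epsilon)$. If the window is full, then $\nu(Z>u)\le2\e\epsilon$.
\end{claim}

\begin{proof}[Proof of Claim]
On this class $\nu$ has density $h\e^V/D$, where $D=\E[h\rho\,\e^{\tilde Z}]\ge\E[h\e^{\tilde Z}]$ by Harris' inequality. In particular $Df(y)=\e^y\,\E[h;V\ge y]$.

A $[0,1]$-valued variable with mean $\mu$ has variance at most $\min(\mu,1-\mu)$. Hence
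\[
\Var_\nu[\phi(V-y)]\le\min\big(\nu(V\ge y),\ \nu(V<y)+f(y)\big).
\]

Suppose that $y\le\theta u-1$. We use \eqref{eq:rho} with Jensen's inequality given $Z$, and then Claim~\ref{cl:nogap} at the point $(y+1)/\theta$:
\[
D\,\nu(V<y)\le\E\big[h\min(\rho\,\e^{\tilde Z},\e^y)\big]\le2\e\,\E\big[h\,\e^{\min(\tilde Z,y+1)}\big]\le\frac{4\e^2}{\epsilon}\,\e^{y}\,\E[h;\tilde Z\ge y+1].
\]
On the other hand, the inequalities of Harris and Paley--Zygmund give
\[
Df(y)\ge\e^y\,\E[h;\tilde Z\ge y+1,\ \rho\ge1/2]\ge\frac{1}{16\e^2}\,\e^y\,\E[h;\tilde Z\ge y+1].
\]
So $\nu(V<y)=O(f(y)/\epsilon)$.

Suppose instead that $y>\theta u-1$. Then $\e^{y-V}\ge1/(\e\rho)$, so
\[
\nu(V\ge y)\le\frac{\e}{\epsilon}f(y)+\nu(\rho>1/\epsilon).
\]
By \eqref{eq:rho}, $\E_\nu\rho=\E[h\rho^2\e^{\tilde Z}]/D\le4\e^2$, so the last probability is at most $4\e^2\epsilon$. This proves the variance bound.

Finally, for the full window of an interval $[a,j]$, the bounds \eqref{eq:rho} and \eqref{eq:valid} give
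\[
\nu(Z>u)\le\frac{2\e\cdot\e^{\theta u}\tau_{j+1}}{\E[h\e^{\tilde Z}]}=\frac{2\e\,\tau_{j+1}}{G_\theta(a,j)}\le2\e\epsilon.\qedhere
\]
\end{proof}

Now take a balanced test, which necessarily has $\theta>0$. Let $F=\E_\nu[\e^{-\zeta};\zeta\ge0]$. Since $\E_\nu\phi(\zeta)=1/2$,
\[
\Var_\nu[\phi(\zeta)]=\tfrac14-\E_\nu\big[\phi(\zeta)(1-\phi(\zeta))\big]\ge\tfrac14-F.
\]
With all classes but one fixed, $\zeta$ has the form $V-y$, and the average of $f(y)$ over the other classes is $F$. So the Efron--Stein inequality and Claim~\ref{cl:class} give $\frac14-F\le O(LF/\epsilon+L\epsilon)$. As $L\epsilon=L^{-3}$, we conclude that
\begin{align}\label{eq:F}
F=\Omega(\epsilon/L)=\Omega(L^{-5}).
\end{align}

Let $\mathcal{A}$ be the event that at most one non-exceptional class has $Z_c>u_c$. By Claim~\ref{cl:class} and independence, $\nu(\mathcal{A}^c)\le(2\e\epsilon L)^2=O(L^{-6})$, which is at most $F/2$. Therefore
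\[
\frac F2\le\E_\nu[\e^{-\zeta};\,\zeta\ge0,\ \mathcal{A}]=\frac{\E[H;\,\zeta\ge0,\ \mathcal{A}]}{\E T}.
\]
Call a point \emph{compatible} with the test if, among the non-exceptional classes, all but at most one have their rank contained in their window. If $H>0$ and $\mathcal{A}$ holds, the point is compatible. If $\zeta\ge0$, then $S\ge t$ by \eqref{eq:sum}. So \eqref{eq:F} yields a reverse Chernoff inequality:
\begin{align}\label{eq:reverse}
\E T\le O(L^5)\cdot\Pr[S(X)\ge t\text{ and }X\text{ is compatible with the test}].
\end{align}

The \emph{type} of a test consists of its system, its exceptional class and its box. Keep one balanced test of each type for which one exists. The kept tests cover every point of $\mathcal{E}'$ whose rank vector lies in the box of some balanced test.

A given point is compatible with $O(L^4\ell^6)$ types. Indeed, there are $O(L^2\ell^2)$ systems, at most $L^2$ choices for the exceptional class and one further class, and $O(\ell^4)$ choices for the sides of the box in these two classes. Every other side must be the interval of the system that contains the rank of the point. Summing \eqref{eq:reverse}, we find that the kept tests have total cost
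\begin{align}\label{eq:balanced}
O(L^9\ell^6)\cdot\Pr[S(X)\ge t]=O(\delta\ell^{51}).
\end{align}

\subsubsection*{Step 6: Cost of terminal tests}

For a terminal test, $(1-\e^{-2})\,\nu(\zeta>2)\le\Phi<1/2$, so $\nu(\zeta\le2)\ge1/3$. Since $\nu(\zeta\le2)\le\e^2/\E T$, this forces $\E T\le3\e^2$. In case (B), therefore, no terminal box contains the rank vector of a point of $\mathcal{E}'$, and no terminal tests are needed.

Assume case (A). By Markov's inequality, $1/3\le\e\,\E_\nu\e^{-\zeta/2}=\e\,\E[H\e^{\zeta/2}]/\E T$. Squaring gives
\begin{align}\label{eq:hellinger}
\E T\le9\e^2\,\frac{(\E[H\e^{\zeta/2}])^2}{\E[H\e^\zeta]}=9\e^2\prod_c\frac{(\E[h_c\e^{V_c/2}])^2}{\E[h_c\e^{V_c}]}.
\end{align}
By the Cauchy--Schwarz inequality, the factor of class $c$ is at most $\E h_c=\Pr[K_c\ge a_c]$.

If $a_c=0$, then $h_c=1$ and we can do better. Let $\E'$ denote expectation under the product measure with density $\rho_c$. Since $\rho_c^{-1/2}$ is nonincreasing and $\tilde Z_c$ is nondecreasing, Harris' inequality gives
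\[
\E\e^{V_c/2}=\E'\big[\rho_c^{-1/2}\e^{\tilde Z_c/2}\big]\le\E'\rho_c^{-1/2}\cdot\E'\e^{\tilde Z_c/2}\le\E\sqrt{\rho_c}\cdot\big(\E\e^{V_c}\big)^{1/2}.
\]
Here $\rho_c=\prod_{i\in c}z_i$ because $\theta=\lambda$. Also $\E\sqrt{z_i}=1-\frac12\E(\sqrt{z_i}-1)^2\le1-w_i/12$, because $(\sqrt{z_i}+1)^2\le6$. So the factor of such a class is at most $\e^{-w(c)/6}$.

Now $\sum_cw(c)=6\ell$ and $w(c)\le2$, so \eqref{eq:hellinger} becomes
\[
\E T\le9\e^2\,\delta\prod_{c:\,a_c>0}\e^{1/3}\Pr[K_c\ge a_c].
\]
By \eqref{eq:valid}, the probability $\Pr[K_c\ge a]$ is multiplied by at most $\epsilon$ when $a$ moves from the start of one interval to the start of the next. The function $T$ of a terminal test is determined by its box. Summing over boxes, the total cost is at most
\begin{align}\label{eq:terminal}
9\e^2\,\delta\Big(1+\frac{\e^{1/3}\epsilon}{1-\epsilon}\Big)^L=O(\delta).
\end{align}

By Claim~\ref{cl:path}, \eqref{eq:balanced} and \eqref{eq:terminal}, finitely many tests of total cost $O(\delta\ell^{51})$ cover $\mathcal{E}'$. Add the indicators from the start of Step 3, and apply Claim~\ref{cl:convert} to each of these functions. This gives the function required in Step 2 and completes the proof. \qed

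\subsection{Proof of Theorem~\ref{thm:nuod}}

By Section~\ref{sec:prelim} we may assume that the supports are finite. By \eqref{eq:prod}, $U_i$ is almost surely at most the largest value of $X_i$. Round each $U_i$ up to the support of $X_i$. This does not decrease the sum. It preserves \eqref{eq:prod}, because the rounding map is nondecreasing and fixes $X_i$.

Take $W$ from Theorem~\ref{thm:cover}. Applying \eqref{eq:prod} to each of its terms, we get
\[
\Pr\Big[\sum_iU_i\ge t\Big]\le\E W(U)\le\kappa\,\E W(X)\le\kappa\,\delta\ell^C.\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $d$ be large, $m=4d$ and $t=3d$. For independent fair bits, $\delta=\Theta\big(\binom{4d}{d}2^{-4d}\big)$ and $\log(1/\delta)=\Theta(d)$. With $(x)_j$ denoting the falling factorial, put
\[
r_j=\frac{2^j(3d)_j}{(4d)_j},\qquad s_j=\frac{2^j(2d)_j}{(4d)_j},\qquad\beta=\frac1{2r_{2d}}=\frac{\binom{4d}{d}}{2\cdot4^d\binom{2d}{d}}=\Theta(\delta\sqrt d).
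\]
Let $N$ equal $3d$ with probability $\beta$, equal $2d-1$ with probability $d\beta$, and equal $2d$ otherwise. Given $N$, let $U$ be uniform among the binary vectors with $N$ ones. Since $\E N=2d$, the bits are fair, and $\Pr[\sum_iU_i\ge t]=\beta$.

Any $j$ given bits all equal $1$ with probability at most $2^{-j}(\beta r_j+s_j)$. So \eqref{eq:nuod} follows once we show that $\beta r_j+s_j\le1$ for $j\ge2$.

For $j\le3d$ we have $r_{j+1}/r_j=2(3d-j)/(4d-j)$. This ratio is at least $1$ exactly when $j\le2d$, and at least $6/5$ when $j\le3d/2$. Hence $\beta r_j\le1/2$ for all $j$, and $\beta r_j\le(6/5)^{-\lfloor d/2\rfloor}$ for $j\le d$. Next, $s_j=\prod_{i<j}\big(1-\frac{i}{4d-i}\big)$ for $j\le2d$, and $s_j=0$ for larger $j$. Hence $s_j\le1-\frac1{4d}$ for $j\ge2$, and $s_j\le1/2$ for $j\ge d$. These bounds give the required inequality both for $2\le j\le d$ and for $j\ge d$. \qed

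\subsection{Proof of Corollary~\ref{cor:mass}}

The occupancy counts of independent balls, not necessarily identically distributed, are negatively associated~\cite{dr}. This property is preserved when nondecreasing maps are applied to all coordinates, or nonincreasing maps are applied to all coordinates, and it implies \eqref{eq:nuod}~\cite{jp}. So both $(a_i\I(i\notin S_n))_i$ and its negative satisfy \eqref{eq:nuod}. Since $M$ and $M'$ take finitely many values, the two sides of the complement of $J$ can be described by non-strict inequalities. Apply Theorem~\ref{thm:nuod} to each side. \qed

\subsection{Proof of Theorem~\ref{thm:kwise}}

We truncate each product in \eqref{eq:W} to low degree, using elementary symmetric polynomials as in~\cite{gmrtv,gy}. Assume finite supports, and take $W$ and $z_i$ from Theorem~\ref{thm:cover}. View $z_i$ as a function of the $i$-th coordinate, and let $w_i=\Var[z_i]$. For an absolute constant $A$ define
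\[
\mathcal{G}=\Big\{x:\ \Big|\sum_i(z_i-1)\Big|\le A\ell,\ \ \sum_i(z_i-1)^2\le A\ell\Big\}.
\]
The sums $\sum_i(z_i-1)$ and $\sum_i((z_i-1)^2-w_i)$ have centered terms bounded by $1$, with total variance at most $6\ell$. Let $q=2\lceil\ell\rceil$. Under independence, Bernstein's inequality bounds their $L^q$ norms by $O(\sqrt{q\ell}+q)=O(\ell)$. These norms are the same under $q$-wise independence. By Markov's inequality, $\Pr[U\notin\mathcal{G}]\le\delta$ once $A$ is large enough.

\begin{claim}\label{cl:kwise}
Every term $T$ of $W$ satisfies $\E[T(U);\,U\in\mathcal{G}]\le4\,\E T(X)$.
\end{claim}

\begin{proof}[Proof of Claim]
Let $I$ and $\theta$ be the parameters of the term. Put $\sigma=\theta/(2\lambda)$, $\mu_i=\E z_i^\sigma$ and $\eta_i=z_i^\sigma/\mu_i-1$. Then $\E\eta_i=0$, and
\[
T=T_I\prod_{i\notin I}(1+\eta_i)^2,
\]
where $T_I\ge0$ depends only on the coordinates in $I$.

Comparing the weighted arithmetic, geometric and harmonic means of $z$ and $1$ gives
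\[
0\le1+\sigma(z-1)-z^\sigma\le(z-1)^2\qquad(z>0).
\]
So $1-w_i\le\mu_i\le1$. Also $\mu_i\ge2^{\sigma-1}\ge1/2$. It follows that
\[
\eta_i=\sigma(z_i-1)+O\big((z_i-1)^2+w_i\big),\qquad\eta_i^2=O\big((z_i-1)^2+w_i\big).
\]
Since $|I|=O(\ell)$ and $|z_i-1|\le1$, on $\mathcal{G}$ we have $|\sum_{i\notin I}\eta_i|+\sum_{i\notin I}\eta_i^2\le A'\ell$ for an absolute constant $A'$.

Write $\prod_{i\notin I}(1+v\eta_i)=\sum_jE_jv^j$. For complex $v$ we have $|1+v\eta_i|\le\exp(\eta_i\operatorname{Re}v+|v|^2\eta_i^2/2)$. So on $\mathcal{G}$ this polynomial is bounded by $\e^{2A'\ell}$ on the circle $|v|=2$, and Cauchy's estimate gives $|E_j|\le2^{-j}\e^{2A'\ell}$. With $d=\lceil3A'\ell\rceil$ we get $\sum_{j>d}|E_j|\le1$ on $\mathcal{G}$. Hence, at every point,
\[
T\cdot\I(\mathcal{G})\le2\,T_I\Big(\Big(\sum_{j\le d}E_j\Big)^2+1\Big).
\]
The right side is a sum of functions of at most $|I|+2d\le k$ coordinates each, so it has the same mean under $U$ and under $X$. Under $X$ the $E_j$ are orthogonal and independent of $T_I$, and $E_0=1$. Thus both $\E(\sum_{j\le d}E_j)^2$ and $1$ are at most $\E\prod_{i\notin I}(1+\eta_i)^2$, and the claim follows.
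\end{proof}

Summing Claim~\ref{cl:kwise} over the terms of $W$, we obtain
\[
\Pr\Big[\sum_iU_i\ge t\Big]\le\Pr[U\notin\mathcal{G}]+\E[W(U);\,U\in\mathcal{G}]\le\delta+4\,\E W(X).
\]
The theorem follows after enlarging $C$. \qed

\begin{thebibliography}{99}

\bibitem{ayz}
N.~Alon, R.~Yuster, and U.~Zwick.
\newblock Color-coding.
\newblock {\em Journal of the ACM}, 42(4):844--856, 1995.

\bibitem{bbo}
A.~Ben-Hamou, S.~Boucheron, and M.~I. Ohannessian.
\newblock Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications.
\newblock {\em Bernoulli}, 23(1):249--287, 2017.

\bibitem{bentkus}
V.~Bentkus.
\newblock On Hoeffding's inequalities.
\newblock {\em Annals of Probability}, 32(2):1650--1673, 2004.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
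\newblock Oxford University Press, 2013.

\bibitem{cvz}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
\newblock Dependent randomized rounding via exchange properties of combinatorial structures.
\newblock In {\em FOCS}, pages 575--584, 2010.

\bibitem{dgjsv}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~A. Servedio, and E.~Viola.
\newblock Bounded independence fools halfspaces.
\newblock {\em SIAM Journal on Computing}, 39(8):3441--3462, 2010.

\bibitem{dr}
D.~Dubhashi and D.~Ranjan.
\newblock Balls and bins: a study in negative dependence.
\newblock {\em Random Structures \& Algorithms}, 13(2):99--124, 1998.

\bibitem{gmrtv}
P.~Gopalan, R.~Meka, O.~Reingold, L.~Trevisan, and S.~Vadhan.
\newblock Better pseudorandom generators from milder pseudorandom restrictions.
\newblock In {\em FOCS}, pages 120--129, 2012.

\bibitem{gy}
P.~Gopalan and A.~Yehudayoff.
\newblock Concentration for limited independence via inequalities for the elementary symmetric polynomials.
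\newblock {\em Theory of Computing}, 16(17):1--29, 2020.

\bibitem{hk}
M.~G. Hahn and M.~J. Klass.
\newblock Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound.
\newblock {\em Annals of Probability}, 25(3):1451--1470, 1997.

\bibitem{hms}
P.~Hitczenko and S.~Montgomery-Smith.
\newblock Measuring the magnitude of sums of independent random variables.
\newblock {\em Annals of Probability}, 29(1):447--466, 2001.

\bibitem{jp}
K.~Joag-Dev and F.~Proschan.
\newblock Negative association of random variables with applications.
\newblock {\em Annals of Statistics}, 11(1):286--295, 1983.

\bibitem{mo}
D.~McAllester and L.~Ortiz.
\newblock Concentration inequalities for the missing mass and for histogram rule error.
\newblock {\em Journal of Machine Learning Research}, 4:895--911, 2003.

\bibitem{mu}
M.~Mitzenmacher and E.~Upfal.
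\newblock {\em Probability and Computing}.
\newblock Cambridge University Press, 2005.

\bibitem{msp}
S.~J. Montgomery-Smith and A.~R. Pruss.
\newblock A comparison inequality for sums of independent random variables.
\newblock {\em Journal of Mathematical Analysis and Applications}, 254(1):35--42, 2001.

\bibitem{ps}
A.~Panconesi and A.~Srinivasan.
\newblock Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
\newblock {\em SIAM Journal on Computing}, 26(2):350--368, 1997.

\bibitem{ssv}
M.~Saks, A.~Srinivasan, and R.~Valieva.
\newblock Concentration from product moments via an additional element of randomness.
\newblock arXiv:2608.04125, 2026.

\bibitem{sss}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan.
\newblock Chernoff--Hoeffding bounds for applications with limited independence.
\newblock {\em SIAM Journal on Discrete Mathematics}, 8(2):223--250, 1995.

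\bibitem{shao}
Q.-M. Shao.
\newblock A comparison theorem on moment inequalities between negatively associated and independent random variables.
\newblock {\em Journal of Theoretical Probability}, 13(2):343--356, 2000.

\bibitem{skorski}
M.~Skorski.
\newblock Revisiting concentration of missing mass.
\newblock arXiv:2005.10018, 2020.

\bibitem{talagrand}
M.~Talagrand.
\newblock The missing factor in Hoeffding's inequalities.
\newblock {\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 31(4):689--702, 1995.

\end{thebibliography}

\end{document}
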